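# THE PRICE OF UNEQUAL REPORTING: MINIMAX RATES FOR POOLED CATE LEARNING WITH A COVARIATE-DEPENDENT CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must all pools share the same error probabilities for the conditional average treatment effect (CATE) to be learnable from noisy pooled treatment reports? We let the sensitivity and specificity of the OR report be arbitrary unknown functions of all covariates in the pool, subject only to fixed bounds. There are $G$ pools of fixed size at least two, and the outcome regressions are $\beta$-Hölder in dimension $d$. Without validation, the minimax integrated squared risk has order $G^{-\alpha}+G^{-1/2}$ whenever $2\beta\ne d$, where $\alpha=2\beta/(2\beta+d)$. This is the rate previously obtained for a single common channel, although with pools of size one the CATE is not even identified. We also determine the risk when $m$ true OR states are revealed. For $2\beta>d$ it has order $G^{-\alpha}w^{1-2\alpha}$, where $w\asymp G^{-1/2}+m/G$ under uniform validation and $w\asymp\sqrt{(1+m)/G}$ under the best adaptive validation. For $2\beta=d\le2$ it has order $\sqrt{\log(2/w)/G}$. Uniform validation thus leaves the rate unchanged until $m$ exceeds $\sqrt G$, and $m$ targeted validations are worth $\sqrt{Gm}$ uniform ones. The upper bound removes the channel by comparing members of the same pool. The lower bound comes from rare responders, who seldom share a pool.

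## 1. INTRODUCTION

A pooled treatment report tells the analyst, with some probability of error, whether anyone in a small group was treated. Anonymous (2027) showed that such reports suffice to learn the CATE from individual covariates and outcomes, even when the two error probabilities are unknown. With $G$ pools, of which $m$ are validated at random, the minimax risk has order

$$G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2},\qquad \alpha=\frac{2\beta}{2\beta+d}.\tag{1}$$

Here $\beta\le1$ is the smoothness of the CATE, $d$ is the dimension, and $\sigma_0$ bounds the propensity variance from below. The result assumes that all pools have the same error probabilities. Yet records may be more reliable for some ages, sites, or combinations of members than for others. What can be learned when reporting errors depend on the covariates in an unknown way?

The covariance between an outcome and a report is the product of the CATE and a channel factor. Both are now unknown functions, so one might expect identification to fail. It does fail when each pool has one member. In larger pools, the members share the same channel factor, and comparing them removes it. We show that this comparison is accurate enough to attain the worst-case no-validation rate in (1), apart from a logarithmic factor at $2\beta=d$. The channel can be any measurable function within fixed bounds, and it is never estimated.

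The cost appears in the value of validation. Suppose that only a small subgroup responds to treatment and that it has its own error probabilities. Pools without responders say nothing about those probabilities, and pools with two responders are scarce. For example, take $d=\beta=1$ and $\sigma_0=0$. A common channel needs only $m\asymp G^{1/3}$ uniform validations to improve the risk from $G^{-1/2}$ to $G^{-2/3}$. With a covariate-dependent channel, that budget leaves the risk at $G^{-1/2}$. Targeting the same budget gives $G^{-5/9}$, and no adaptive rule does better.

We use one assumption that (1) does not need: the control regression is as smooth as the CATE. Some such restriction is unavoidable. If both the channel and the control regression are arbitrary, unvalidated pools contribute nothing to the minimax rate.

## 2. OBSERVATION MODEL AND RISK

There are $G$ independent pools, each with $k\ge2$ iid members. A member has covariates $X\in[0,1]^d$ with arbitrary unknown law $P_X$, and potential outcomes scaled so that $|Y(a)|\le1/2$. Given $X$, the hidden assignment $A$ is Bernoulli$(e(X))$ and independent of the potential outcomes, and $Y=Y(A)$. The propensity $e$ is known, measurable, and takes values in $[\eta,1-\eta]$, where $0<\eta\le1/2$.

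Write $\mathbf X=(X_1,\dots,X_k)$ and $T=\max_iA_i$. The *record* of a pool consists of its pairs $(X_i,Y_i)$ and a report $S$. Given all member variables, $S$ equals one with probability $s(\mathbf X)$ if $T=1$ and with probability $1-z(\mathbf X)$ if $T=0$. The functions $s$ and $z$ are unknown and measurable, with

$$\kappa\le s,z\le1-\kappa,\qquad c:=s+z-1\ge\kappa,\qquad 0<\kappa<1/3.$$

Fix $\beta>0$ and $\Lambda>0$. Let $\mathcal H$ contain the functions $[0,1]^d\to[-1,1]$ with Hölder $C^\beta$ norm at most $\Lambda$. Put

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x],\qquad \mu_0(x)=\mathbb E[Y(0)\mid X=x],\qquad \mu=\mu_0+e\tau.$$

The class $\mathcal P(\sigma_0)$ requires $\tau,\mu_0\in\mathcal H$ and $\operatorname{Var}e(X)\ge\sigma_0$, where $0\le\sigma_0\le(1/2-\eta)^2$.

Validating a pool reveals $T$. For a budget $0\le m\le G$, we consider two designs. *Uniform* validation draws $m$ pools uniformly, independently of the data. *Targeted* validation lets the analyst see all records and then choose at most $m$ pools sequentially. Define

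$$w=\begin{cases}\max\{G^{-1/2},\,m/G\}&\text{for uniform validation},\\ \sqrt{\max\{1,m\}/G}&\text{for targeted validation}.\end{cases}\tag{2}$$

With $\|\cdot\|$ denoting the $L^2(P_X)$ norm, the minimax risk is

$$R^*=\inf\ \sup_{P\in\mathcal P(\sigma_0)}\mathbb E_P\|\widehat\tau-\tau\|^2.$$

The infimum runs over estimators and, in the targeted design, over selection rules. Constants in $\lesssim$ and $\asymp$ may depend on $(k,\eta,\kappa,d,\beta,\Lambda)$, but not on $G$, $m$, or $\sigma_0$.

## 3. THE COST OF A COVARIATE-DEPENDENT CHANNEL

### 3.1 The minimax risk law

**Proposition 1 (Minimax risk).** Suppose that $\beta\le1$ or $2\beta\ne d$. Under either validation design,

$$R^*\asymp\begin{cases}G^{-\alpha},&2\beta<d,\\ G^{-1/2}\sqrt{\log(2/w)},&2\beta=d,\\ G^{-\alpha}\,w^{1-2\alpha},&2\beta>d.\end{cases}\tag{3}$$

The proposition covers the whole range $\beta\le1$ of (1), and every higher smoothness except $\beta=d/2$. In that remaining case the lower bound still holds, and our upper bound is $G^{-1/2}\log(2/w)$.

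At $m=0$ we have $w=G^{-1/2}$, so the last line of (3) is $G^{-1/2}$. Enlarging the channel from two numbers to two arbitrary functions on $[0,1]^{kd}$ then leaves the exponent of the risk at $\sigma_0=0$ unchanged.

Appendix A gives the proof. The lower bound uses a hypercube in which the channel compensates for the largest effect in each pool. The upper bound first locates the CATE within a constant factor. It then recovers the shape of the CATE on level sets of this pilot, and finally its scale.

### 3.2 Information benchmarks

Both pooling and a restriction on the control regression are needed.

**Proposition 2 (Two benchmarks).** Let $\sigma_0=0$. If $k=1$, or if the condition $\mu_0\in\mathcal H$ is removed, then $R^*\asymp(1+m)^{-\alpha}$ under either design, for every $G\ge m$.

This is the rate obtained by discarding every unvalidated pool. At $m=0$, one noisy report per individual permits no uniformly consistent estimator, whereas one noisy report per pair does.

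### 3.3 Why the channel cancels

A subscript $i$ on a function denotes evaluation at $X_i$. Put $q=\prod_i(1-e_i)$ and $\xi_i=(Y_i-\mu(X_i))/e_i$. Given $\mathbf X$, the members are independent, $\xi_i$ has mean zero, and $(1-A_i)\xi_i$ has mean $-(1-e_i)\tau_i$. Given all member variables, the report has mean $s-c\prod_i(1-A_i)$. Therefore

$$\mathbb E[S\xi_i\mid\mathbf X]=cq\,\tau_i,\qquad \mathbb E[-S\xi_1\xi_2\mid\mathbf X]=cq\,\tau_1\tau_2.\tag{4}$$

These are conditional versions of the two scalar moments used by Anonymous (2027). They identify $\tau$. Either the first moments vanish and $\tau=0$, or the second moment divided by $\mathbb E[S\xi_2\mid\mathbf X]$ equals $\tau_1$ on $\{\tau_2\ne0\}$. A pool-mate's outcome thus acts as an instrument.

This instrument is weak when effects are small, with effective sample size $G\|\tau\|^2$. Our construction also uses the ratio of the two first moments, which equals $\tau_1/\tau_2$. That ratio determines the shape of $\tau$ without paying for a product of two small effects. The instrument is mainly needed for the remaining scale.

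### 3.4 Why rare responders are difficult

The following heuristic explains (3). A member's effect is measured at full precision when its pool-mate has an effect at least as large in magnitude. A subgroup containing the largest effects, with mass $v$, therefore has about $Gv^2$ useful pools. Validation adds $mv$ useful pools under the uniform design and at most $m$ under the targeted design. The quantity $w$ is the mass below which validation supplies more useful pools than comparisons do, or below which there are no comparisons at all.

A subgroup of mass $v\ge w$ contributes risk $v(Gv^2)^{-\alpha}$. This is largest at $v=1$ when $2\beta<d$ and at $v=w$ when $2\beta>d$. At $2\beta=d$, subgroups of all sizes are equally difficult, and combining them produces the logarithm.

## 4. WHICH POOLS SHOULD BE VALIDATED, AND HOW MANY?

Let $2\beta>d$. Say that validation *improves* the rate if the ratio of $R^*$ to its value at $m=0$ tends to zero, and that it *recovers* the regression rate if $R^*\lesssim G^{-\alpha}$.

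By Proposition 1, uniform validation improves the rate exactly when $m/\sqrt G\to\infty$. Targeted validation does so exactly when $m\to\infty$. A targeted budget $m\ge1$ has the same order of risk as a uniform budget $\sqrt{Gm}$. Recovery requires $m\asymp G$ under both designs.

**Table 1:** Validation regimes for $d=\beta=1$, $\sigma_0=0$, and $m\ge1$. The first row is (1).

| Channel and design | Risk order | Improvement | Recovery |
|---|---|---|---|
| Common, uniform | $G^{-2/3}+(Gm)^{-1/2}$ | $m\to\infty$ | $m\gtrsim G^{1/3}$ |
| Covariate-dependent, targeted | $G^{-1/2}m^{-1/6}$ | $m\to\infty$ | $m\asymp G$ |
| Covariate-dependent, uniform | $\min\{G^{-1/2},(Gm)^{-1/3}\}$ | $m/\sqrt G\to\infty$ | $m\asymp G$ |
| Covariate-dependent, $k=1$ | $m^{-2/3}$ | $m\to\infty$ | $m\asymp G$ |

The targeted rate needs only one batch of validations. Within each level set where validation is used, a pool is selected with probability proportional to the squared pilot effect of its first member, capped at one.

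The variance bound $\sigma_0$ does not appear in (3). Once the channel can vary with the covariates, it can absorb the variation in reports caused by the propensity.

## 5. DOES A SMOOTH CHANNEL RESTORE THE COMMON-CHANNEL RATE?

**Proposition 3 (Smooth contrast).** Let $\gamma\ge\beta>0$ and $\Lambda'\ge1$. Restrict $\mathcal P(\sigma_0)$ to channels whose contrast $c$ has $C^\gamma$ norm at most $\Lambda'$ on $[0,1]^{kd}$. Under either design,

$$R^*\asymp G^{-\alpha}+w\,(Gw^2)^{-2\gamma/(2\gamma+d)},$$

with constants that also depend on $\gamma$ and $\Lambda'$.

Taking $\gamma=\beta$ removes the logarithm in (3) and changes nothing else. As $\gamma$ grows, the second term formally tends to $1/(Gw)$. Under targeted validation this is the calibration term of (1) at $\sigma_0=0$. Under uniform validation it has order $1/(\sqrt G+m)$. No finite smoothness of the channel removes the threshold at $m\asymp\sqrt G$.

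## 6. RELATED WORK

The closest work is Anonymous (2027). We take from it the pooled experiment, the pairing of a linear with a quadratic outcome moment, and the binary-outcome family in which effect and channel are perturbed together. That paper notes that independent random variation of the channel averages out, and that this observation does not cover covariate dependence. Our additions are the within-pool comparison of effects, its use across level sets, and matching bounds for covariate-dependent channels under both designs.

For individual treatment reports, Mahajan (2006), Lewbel (2007), and Hu (2008) allow covariate-dependent errors when an excluded instrument is available. Haider and Stephens (2020) give evidence that error rates often vary with the instrument as well. Chen et al. (2008) replace the instrument by moment restrictions on the outcome error. Zhou and Tchetgen Tchetgen (2024) develop semiparametric theory with two conditionally independent measurements, under a relevance condition that excludes a null effect. We use one report and no excluded covariate, and our bounds are uniform near the null. Weak identification of error rates at small effects is discussed by DiTraglia and García-Jimeno (2019) and Evdokimov and Zeleneev (2020).

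In group testing, McMahan et al. (2013) and Delaigle and Hall (2015) model unequal accuracy through biomarker dilution. Minimax CATE theory with observed assignments includes Kennedy et al. (2024) and Liu and Neykov (2026).

Several tools are borrowed. The ratio used in our comparison loss is that of Bradley and Terry (1952), and measuring comparison error in a Laplacian seminorm follows Shah et al. (2016). The pilot is a test-based estimator in the spirit of Birgé (2006). Targeted validation is two-phase sampling with the weights of Horvitz and Thompson (1952). The lower bounds use Assouad's method (Tsybakov, 2009), averaged over cells to handle adaptive sampling as in Arias-Castro et al. (2013).

## 7. DISCUSSION

Pooling protects against covariate-dependent misclassification, because several outcomes are linked to one report and hence to one channel factor. A common channel is not needed for the no-validation exponent. Its role is to let calibration information gathered in one part of the population be used in another.

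The bounds are worst-case statements over arbitrary covariate laws. The lower bounds place responders in regions of low density, and validation may be more effective when the density is bounded below. The estimator searches finite nets and uses the smoothness index, so we claim neither computational efficiency nor good finite-sample constants. A factor $\sqrt{\log(2/w)}$ remains unresolved in Proposition 1 when $\beta=d/2>1$.

## REFERENCES

Anonymous. The price of hidden assignments: calibration and minimax rates in pooled CATE learning. Submitted to ICLR (2027).

Arias-Castro, E., E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59 (2013).

Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques* 42 (2006).

Bradley, R., and M. Terry. Rank analysis of incomplete block designs: I. *Biometrika* 39 (1952).

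Chen, X., Y. Hu, and A. Lewbel. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Economics Letters* 100 (2008).

Delaigle, A., and P. Hall. Nonparametric methods for group testing data, taking dilution into account. *Biometrika* 102 (2015).

DiTraglia, F., and C. García-Jimeno. Identifying the effect of a mis-classified, binary, endogenous regressor. *Journal of Econometrics* 209 (2019).

Evdokimov, K., and A. Zeleneev. Issues of nonstandard inference in measurement error models. Working paper (2020).

Haider, S., and M. Stephens. Correcting for misclassified binary regressors using instrumental variables. IZA Discussion Paper 13593 (2020).

Horvitz, D., and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47 (1952).

Hu, Y. Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics* 144 (2008).

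Kennedy, E., S. Balakrishnan, J. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52 (2024).

Kolmogorov, A., and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14 (1959).

Lewbel, A. Estimation of average treatment effects with misclassification. *Econometrica* 75 (2007).

Liu, S., and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496 (2026).

Mahajan, A. Identification and estimation of regression models with misclassification. *Econometrica* 74 (2006).

McMahan, C., J. Tebbs, and C. Bilder. Regression models for group testing data with pool dilution effects. *Biostatistics* 14 (2013).

Shah, N., S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17 (2016).

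Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer (2009).

Zhou, Y., and E. Tchetgen Tchetgen. Causal inference with a hidden treatment. arXiv:2405.09080 (2024; revised 2026).

## APPENDIX A: PROOF OF PROPOSITION 1

P1–P2 prove the lower bounds. P3–P4 give the selection lemma and the pilot. P5–P6 construct fits on level sets of the pilot, and P7–P8 assemble them. Under both designs, $G^{-1/2}\le w\le1$ and $m\le Gw$.

### P1. The channel can hide the largest effect in each pool

Let $e=1/2-\sqrt{\sigma_0}$ on the left half of the cube and $e=1/2+\sqrt{\sigma_0}$ on the right half. Take $Y=R/2$, where $R\in\{-1,1\}$ and $\mathbb E[R\mid A,X]=2\tau(X)\{A-e(X)\}$. Our CATEs are supported in the left half, so $\mu_0=-e\tau$ lies in $\mathcal H$ whenever $\tau$ does. The signs $R_i$ are uniform and independent of the covariates. With $\delta=2e\tau$,

$$\Pr(T=0\mid\mathbf X,\mathbf R)=q\prod_i(1-\delta_iR_i).$$

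Choose cubes $\Gamma_1,\dots,\Gamma_L$ of side $h_0\asymp L^{-1/d}$ whose concentric doubles are disjoint and lie inside the left half. Let $P_X$ be uniform on $\Gamma_j$ with mass $v_j$, where $\sum_jv_j\le1/2$. Put the remaining mass at two points outside the doubles, so that each half has mass $1/2$. Then $\operatorname{Var}e(X)=\sigma_0$.

Divide $\Gamma_j$ into $M_j$ cells $Q$ of side $h_j$. Take rescaled copies of fixed nonzero smooth bumps with values in $[0,1]$: the bump $\chi_j$ equals one on $\Gamma_j$ and is supported in its double, and $\phi_Q$ is supported inside $Q$. Given amplitudes $0<\theta_1<\dots<\theta_L$, numbers $r_j>0$, and signs $\omega_Q$, set

$$\tau_\circ=\sum_j\theta_j\chi_j,\qquad r_\omega=\sum_jr_j\sum_{Q\subset\Gamma_j}\omega_Q\phi_Q,\qquad \tau=\tau_\circ(1+r_\omega).$$

Let $\mathcal I$ be the set of members that maximize $\tau_\circ(X_i)$ within the pool. Define

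$$c=\frac13\prod_{i\in\mathcal I}\frac1{1+r_\omega(X_i)},\qquad s=\frac23+q\Big(c-\frac13\Big),\qquad z=\frac23+(1-q)\Big(c-\frac13\Big).$$

This channel is legal when $|c-1/3|\le1/3-\kappa$. Thus all these laws belong to $\mathcal P(\sigma_0)$ if, for a small fixed $\epsilon_0$,

$$\theta_j\le\epsilon_0h_0^\beta,\qquad r_j\le\epsilon_0,\qquad \theta_jr_j\le\epsilon_0h_j^\beta.\tag{A1}$$

The report law is

$$\Pr(S=1\mid\mathbf X,\mathbf R)=\frac23-\frac q3+qc\Big\{1-\prod_l(1-\delta_lR_l)\Big\}.\tag{A2}$$

**Information in the records.** Flip one sign $\omega_Q$ with $Q\subset\Gamma_j$. Only pools with some $X_i\in Q$ are affected. For such a pool, let $\theta'=\max_{l\ne i}\tau_\circ(X_l)$. Then (A2) changes by $O(r_j\min\{\theta_j,\theta'\})$, as three cases show.

- If $\theta'>\theta_j$, then $c$ is unchanged and each $\delta_l$ changes by $O(\theta_jr_j)$.
- If $\theta'=\theta_j$, the braces are $O(\theta_j)$ and change by $O(\theta_jr_j)$, while $c$ changes by $O(r_j)$.
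- If $\theta'<\theta_j$, then $c\delta_i$ is unchanged. The last term of (A2) equals $qc\delta_iR_i+q(c-c\delta_iR_i)\{1-\prod_{l\ne i}(1-\delta_lR_l)\}$. Here the braces are $O(\theta')$ and unchanged.

The probability (A2) lies in $[\kappa,1-\kappa]$. The Kullback–Leibler divergence between the two laws of all $G$ records is therefore at most a constant times

$$G\,\frac{v_j}{M_j}\,r_j^2\sum_lv_l\min\{\theta_j,\theta_l\}^2.$$

**Information in the validations.** Given all records, the true states are independent, with probabilities bounded away from zero and one. The flip changes such a probability by $O(r_j)$ if the pool has a member in $Q$, and leaves it unchanged otherwise. The selection rule does not depend on the parameter. By the chain rule, validation adds $O(r_j^2)$ times the expected number of validated pools with a member in $Q$. Summed over $Q\subset\Gamma_j$, these expected numbers are at most $km_j^*$. Here $m_j^*=mv_j$ for uniform validation and $m_j^*=m$ for targeted validation.

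For every $\omega$, the complete-data divergence averaged over $Q\subset\Gamma_j$ is thus at most a constant times

$$\frac{r_j^2}{M_j}\Big\{Gv_j\sum_lv_l\min\{\theta_j,\theta_l\}^2+m_j^*\Big\}.\tag{A3}$$

Suppose that (A3) is at most a small constant for every $j$, and give $\omega$ the uniform prior. By Pinsker's and Jensen's inequalities, any decoder misses on average a fixed fraction of the signs in each $\Gamma_j$. Decode each sign from an estimator by choosing the nearer alternative in $L^2(Q,P_X)$. Each miss costs at least a constant times $\theta_j^2r_j^2v_j/M_j$. Hence

$$R^*\gtrsim\sum_jv_j\theta_j^2r_j^2.\tag{A4}$$

### P2. Three choices of the hypercube give the lower bounds

Below, $\epsilon_1$ is a sufficiently small constant and each $M_j$ is a $d$th power of an integer.

**Regression term.** Take $L=1$, $v_1=1/2$, and $\theta_1=\epsilon_0h_0^\beta$, but keep $c\equiv1/3$. A flip changes each affected probability by $O(r_1)$, so P1 applies with $G$ in place of the braces in (A3). Taking $M_1\asymp G^{1-\alpha}$ and $r_1=\epsilon_1M_1^{-\beta/d}$ gives $R^*\gtrsim G^{-\alpha}$.

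**One rare subgroup.** Use the channel of P1 with $L=1$, $v_1=w/2$, and the same $\theta_1$. Under both designs, the braces in (A3) are $O(Gw^2)$. Taking $M_1\asymp(Gw^2)^{1-\alpha}$ and $r_1=\epsilon_1M_1^{-\beta/d}$ gives

$$R^*\gtrsim w(Gw^2)^{-\alpha}=G^{-\alpha}w^{1-2\alpha}.$$

**Many subgroups when $2\beta=d$.** Let $L=\lfloor\frac13\log_2(1/w)\rfloor$. If $L=0$, the regression term suffices. Otherwise $8^L\le1/w\le\sqrt G$, and we take

$$v_j=2^{-j-1},\qquad \theta_j=\epsilon_0h_0^\beta2^{j-L},\qquad M_j\asymp v_j\sqrt{G/L},\qquad \theta_j^2r_j^2=\frac{\epsilon_1}{v_j\sqrt{GL}}.$$

The choice of $M_j$ is possible because $v_j\sqrt{G/L}\gtrsim1$. We have $h_0^{2\beta}\asymp1/L$ and $h_j^{2\beta}\asymp1/(v_j\sqrt{GL})$. Also $r_j^2\lesssim\epsilon_14^L\sqrt{L/G}\le\epsilon_1$. Thus (A1) holds.

The sequence $v_l$ decreases geometrically and $v_l\theta_l^2$ increases geometrically, so the sum in (A3) is $O(v_j\theta_j^2)$. Moreover,

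$$Gv_j^2\theta_j^2\asymp G4^{-L}/L\ge Gw\ge m.$$

Hence (A3) is $O(Gv_j^2\theta_j^2r_j^2/M_j)=O(\epsilon_1)$. Now (A4) gives $R^*\gtrsim\sqrt{L/G}$, completing the lower bounds.

### P3. Nets, selection, and the pool budget

For $0<\varepsilon\le1$, the class $\mathcal H$ has a sup-norm $\varepsilon$-net $\mathcal N(\varepsilon)\subset\mathcal H$ with $\log|\mathcal N(\varepsilon)|\lesssim\varepsilon^{-d/\beta}$. The same holds for any subset of a fixed Hölder ball (Kolmogorov and Tikhomirov, 1959). If $vN\ge1$, the choice $\varepsilon=(vN)^{-\alpha/2}$ gives

$$v\varepsilon^2=\varepsilon^{-d/\beta}/N=v^{1-\alpha}N^{-\alpha}.\tag{A5}$$

**Lemma A.1 (Selection).** Let $\mathcal F$ be a finite set and $f_*$ a point in a space with seminorm $\|\cdot\|_*$. Let $\mathcal L=\sum_i\ell_i$ be a sum of independent random functions on $\mathcal F$. Suppose that $\rho(f)\asymp\|f-f_*\|_*^2$ and that, for all $f,f'\in\mathcal F$,

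$$|\mathbb E\{\mathcal L(f)-\mathcal L(f')\}-\rho(f)+\rho(f')|\lesssim\mathsf b\|f-f'\|_*,$$

$$|\ell_i(f)-\ell_i(f')|\lesssim1/N,\qquad \operatorname{Var}\{\mathcal L(f)-\mathcal L(f')\}\lesssim\|f-f'\|_*^2/N.$$

Then a minimizer $\widehat f$ of $\mathcal L$ satisfies

$$\mathbb E\|\widehat f-f_*\|_*^2\lesssim\min_{f\in\mathcal F}\|f-f_*\|_*^2+\mathsf b^2+\log(2|\mathcal F|)/N.$$

*Proof.* Let $f'\in\mathcal F$ be nearest to $f_*$, and put $y=x+\log|\mathcal F|$. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-x)$,

$$\rho(\widehat f)\le\rho(f')+C(\mathsf b+\sqrt{y/N})\|\widehat f-f'\|_*+Cy/N.$$

Apply the triangle inequality, absorb $\|\widehat f-f_*\|_*$ into the left side, and integrate over $x$. ∎

Reserve three pilot folds of $\lfloor G/6\rfloor$ pools each. Working fold $j=0,1,\dots$ receives $n_j=\lfloor2^{-j-2}G\rfloor$ further pools and a validation budget $m_j=\lfloor2^{-j-2}m\rfloor$. Under uniform validation, assign $m_j$ validated pools to fold $j$, using only their indices. We use $O(\log\log G)$ working folds, so $n_j\asymp2^{-j}G$ once $G$ exceeds a constant. For smaller $G$, return zero.

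### P4. A pilot locates the CATE within a constant factor

Put $\varepsilon_G=G^{-\alpha/2}$. On the first pilot fold, regress $Y_1$ on $X_1$ by least squares over $\{f+ef':f,f'\in\mathcal N(\varepsilon_G)\}$. Lemma A.1 gives $\mathbb E\|\widehat\mu-\mu\|^2\lesssim G^{-\alpha}$. On the other folds define the bounded responses

$$\widehat\xi_i=\frac{Y_i-\widehat\mu(X_i)}{e_i},\qquad Z_i=S\widehat\xi_i,\qquad W=-S\widehat\xi_1\widehat\xi_2,\qquad H=\frac{S(T-1+q)}{1-q}.$$

Only $H$ requires validation. Let $K=1/(\kappa\eta^k)$ and $b=\mathbb E[cq\mid X_1,X_2]\in[1/K,1]$. Write $[f']_f$ for the pointwise projection of $f'$ onto the interval with endpoints $f/K$ and $Kf$.

**Lemma A.2 (Pilot).** The second pilot fold yields $g\in\mathcal H$ with $\mathbb E\|\tau-[\tau]_g\|^2\lesssim G^{-\alpha}$.

*Proof.* For $f,f'\in\mathcal N(\varepsilon_G)$, put $\phi=f'-[f']_f$. Let $\Psi(f,f')$ be the fold average of

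$$Z_1\phi_1-\max\{f_1\phi_1,\ f_1\phi_1/K\}-\phi_1^2/(2K).$$

Choose $g$ to minimize $\max_{f'}\Psi(g,f')$ over the net. Let $\tau'$ be a net point within $\varepsilon_G$ of $\tau$, and let $\bar b=\mathbb E[b\mid X_1]$. By (4), the regression function of $Z_1$ on $X_1$ is $\bar b\tau'+O(\varepsilon_G+|\widehat\mu-\mu|)$.

If $f=\tau'$, then $\bar b\tau'\phi\le\max\{f\phi,f\phi/K\}$. If instead $f'=\tau'$, take $b'\in\{1/K,1\}$. The value $b'f/\bar b$ lies in the projection interval, so

$$(\bar b\tau'-b'f)\phi=\bar b\,(\tau'-b'f/\bar b)\,\phi\ge\phi^2/K.$$

The summands of $\Psi$ are $O(|\phi_1|)$. Put $\mathsf b=\varepsilon_G+\|\widehat\mu-\mu\|+\sqrt{x/G}$, and note that $\log|\mathcal N(\varepsilon_G)|\lesssim G\varepsilon_G^2$. Bernstein's inequality and a union bound give, with probability at least $1-\exp(-x)$,

$$\max_{f'}\Psi(\tau',f')\le C\mathsf b^2,\qquad \Psi(f,\tau')\ge\frac{\|\tau'-[\tau']_f\|^2}{4K}-C\mathsf b^2\quad\text{for all }f.$$

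Since $\Psi(g,\tau')\le\max_{f'}\Psi(\tau',f')$, we obtain $\|\tau'-[\tau']_g\|\lesssim\mathsf b$. Distance to an interval is 1-Lipschitz, so the same bound holds for $\tau$. Integrate over $x$ and $\widehat\mu$. ∎

From now on, write $[f]=[f]_g$ and $\bar\tau=[\tau]$. Call $f$ *admissible* if $f=[f]$. Admissible functions and their pairwise differences are bounded by $K|g|$. For every $f$,

$$|[f]-\bar\tau|\le\min\{|f-\tau|,\ |f-\bar\tau|\}.$$

Put $\Delta=|\widehat\mu-\mu|+|\tau-\bar\tau|$, so that $\mathbb E\|\Delta\|^2\lesssim G^{-\alpha}$. It remains to estimate $\bar\tau$. Identity (4) and $\operatorname{Cov}(S,T\mid\mathbf X)=cq(1-q)$ give, for $i=1,2$,

$$\begin{aligned}\mathbb E[Z_i\mid X_1,X_2]&=b\bar\tau_i+O(\Delta_i),\qquad \mathbb E[H\mid X_1,X_2]=b,\\ \mathbb E[W\mid X_1,X_2]&=b\bar\tau_1\bar\tau_2+O(|g_1|\Delta_2+|g_2|\Delta_1+\Delta_1\Delta_2).\end{aligned}\tag{A6}$$

Let $\widehat P$ be the empirical law of $X_1$ on the third pilot fold. We will use

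$$|\widehat P\phi-P_X\phi|\le\tfrac12\widehat P\phi+w/16\tag{A7}$$

for $O(\log^2G)$ functions $\phi$ that take values in $[0,1]$ and are determined by $g$. They are the functions $t^{-2}g^2\mathbf 1\{|g|\le t\}$, for $t=1$ and the thresholds in P7, and the indicators of unions of consecutive level sets in P8. By Bernstein's inequality, each instance of (A7) fails with probability at most $2\exp(-Gw/C)$. All estimators are bounded, so failure contributes $O(1/G)$ to the risk. In P5–P8 we condition on pilot folds satisfying (A7).

### P5. Within-pool comparisons recover the shape

Write $\|f\|_D=\|f\mathbf 1_D\|$, and define the shape error

$$\mathcal E_D(f)=\min_{K^{-2}\le\lambda\le K^2}\|\lambda f-\bar\tau\|_D^2.$$

**Lemma A.3 (Comparison).** Let $D\subset\{|g|\le t\}$, and let $D'$ be a reference set. Put $\psi=\min\{1,g^2/t^2\}\mathbf 1_{D'}$ and $V=P_X\psi$. Suppose that $V>0$ and $\|g\|_D^2\lesssim t^2V$. From $n$ fresh records, one can select $\widehat f$ in any finite admissible class $\mathcal F$ so that

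$$\mathbb E\,\mathcal E_D(\widehat f)\lesssim\min_{f\in\mathcal F}\|f-\bar\tau\|_{D\cup D'}^2+\|\Delta\|_{D\cup D'}^2+\frac{\log(2|\mathcal F|)}{nV}.$$

*Proof.* The weight $\Omega=g_1^2\mathbf 1_D(X_1)\psi_2$ satisfies $\Omega\le\min\{g_1^2,g_2^2\}$. Where $\Omega>0$, set

$$p_f=\frac{f_1/g_1}{f_1/g_1+f_2/g_2}.$$

Minimize the following sum over pools with $\Omega>0$:

$$\mathcal L(f)=\frac1{nV}\sum\Omega\Big\{\frac{Z_1}{g_1}(1-p_f)^2+\frac{Z_2}{g_2}\,p_f^2\Big\}.$$

The unknown factor $V$ does not affect the minimizer. Let $\|\cdot\|_*$ be the $L^2$ norm of the measure $d\nu=V^{-1}\Omega\,dP_X^{\otimes2}$. For any function $\phi$,

$$\|\phi_1/g_1\|_*^2\le\|\phi\|_D^2,\qquad \|\phi_2/g_2\|_*^2\le\frac{\|g\|_D^2}{t^2V}\|\phi\|_{D'}^2\lesssim\|\phi\|_{D'}^2.\tag{A8}$$

We apply Lemma A.1 to the functions $p_f$. Up to an additive constant, the main terms in (A6) contribute

$$\rho(p_f)=\int b\Big(\frac{\bar\tau_1}{g_1}+\frac{\bar\tau_2}{g_2}\Big)(p_f-p_{\bar\tau})^2\,d\nu\asymp\|p_f-p_{\bar\tau}\|_*^2$$

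to $\mathbb E\mathcal L(f)$. By Cauchy–Schwarz and (A8), the remainders satisfy the bias condition with $\mathsf b=\|\Delta\|_{D\cup D'}$. Each summand of $\mathcal L(f)-\mathcal L(f')$ is bounded by

$$\frac{C\,\Omega\,|p_f-p_{f'}|}{nV\min\{|g_1|,|g_2|\}}\le\frac{C\sqrt\Omega\,|p_f-p_{f'}|}{nV}.$$

The other two conditions therefore hold with $N=nV$. Finally, $|p_f-p_{\bar\tau}|\lesssim\sum_{i\le2}|f_i-\bar\tau_i|/|g_i|$, so (A8) controls the approximation error. Thus $\mathbb E\|p_{\widehat f}-p_{\bar\tau}\|_*^2$ obeys the stated bound.

To pass to the shape error, let $u=\bar\tau/\widehat f\in[K^{-2},K^2]$ on $\{g\ne0\}$. Subtracting the two fractions gives $|p_{\widehat f}-p_{\bar\tau}|\asymp|u_1-u_2|$. With $\lambda=P_X(\psi u)/V$, Jensen's inequality yields

$$\|u_1-u_2\|_*^2\ge\|g(u-\lambda)\|_D^2\ge K^{-2}\|\bar\tau-\lambda\widehat f\|_D^2.\qquad\blacksquare$$

### P6. Validation covers sets with little signal

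**Lemma A.4 (One block).** Let $D=\{|g|\le t\}$, where $t\le1$ is a threshold covered by (A7). Put

$$\bar U=\max\{\widehat P(g^2\mathbf 1_D),\,wt\},\qquad N=G\min\{1,\bar U/t^2\}.$$

Then $\|g\|_D^2\le2\bar U$. Using working fold $j$, one can select $\widehat f$ in any finite admissible class $\mathcal F$, chosen independently of that fold, so that

$$\mathbb E\,\mathcal E_D(\widehat f)\lesssim\min_{f\in\mathcal F}\|f-\bar\tau\|_D^2+\|\Delta\|^2+2^j\log(2|\mathcal F|)/N.$$

If $t=1$, the left side can be replaced by $\mathbb E\|\widehat f-\bar\tau\|^2$.

*Proof.* Write $U=\|g\|_D^2$ and $n=n_j$. The bound $U\le2\bar U$ follows from (A7). Every admissible $f$ has $\|f-\bar\tau\|_D^2\le K^2U$.

**Case 1: $\bar U>wt$.** Here (A7) gives $U\ge\bar U/4$. If $t<1$, apply Lemma A.3 with $D'=D$, for which $V=U/t^2$.

If $t=1$, then $D$ is the whole cube. Use the pool-mate as an instrument by minimizing

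$$\mathcal L(f)=\frac1{nU}\sum g_2\,(Z_2f_1^2-2Wf_1).$$

The main terms in (A6) give $\rho(f)=U^{-1}\mathbb E[b\,g_2\bar\tau_2(f_1-\bar\tau_1)^2]$. This is comparable to $\|f-\bar\tau\|^2$, since $g\bar\tau\asymp g^2$. By Cauchy–Schwarz, the remainders give $\mathsf b=\|\Delta\|+\|\Delta\|^2/\sqrt U$. The other conditions of Lemma A.1 hold with effective size $nU$. This proves the claim when $\|\Delta\|^2\le U$. Otherwise the bound $K^2U$ suffices.

**Case 2: $\bar U=wt$.** Now $1/N=\max\{1,t/w\}/G$, and we bound $\mathbb E\|\widehat f-\bar\tau\|_D^2$ directly. If $Gw^2\le2^{j+2}$, then $U\le2wt\lesssim2^j/N$, and any element of $\mathcal F$ will do. Otherwise $m\ge Gw^2>2^{j+2}$, so $m_j\asymp2^{-j}m$.

Under uniform validation, we then have $m=Gw$. Minimize

$$\frac1{m_j}\sum_{\text{validated}}\mathbf 1_D(X_1)Hf_1^2-\frac2n\sum_{\text{all}}\mathbf 1_D(X_1)Z_1f_1,$$

where the first sum uses the $m_j$ assigned validations. By (A6), Lemma A.1 applies with norm $\|\cdot\|_D$, with $\rho(f)=\int_D\bar b(f-\bar\tau)^2dP_X$, and with $\mathsf b=\|\Delta\|$. On $D$ we have $|f^2-f'^2|\lesssim t|f-f'|\lesssim t^2$. The inverse effective size is therefore $t^2/m_j+1/n\lesssim2^j/N$.

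Under targeted validation, $m=Gw^2$. Mark each pool independently with probability $\pi(X_1)$, where

$$\pi=\min\{1,\ m_jg^2/(4n\bar U)\}\,\mathbf 1_D.$$

Replace the first term of the preceding objective by $n^{-1}\sum_{\text{marked}}Hf_1^2/\pi_1$. Its mean is unchanged, because admissible functions vanish where $g$ does. Since $|f^2-f'^2|\lesssim|g||f-f'|\lesssim g^2$, the inverse effective size is at most a constant times

$$n^{-1}\Big(1+\sup_{\pi>0}g^2/\pi\Big)\lesssim1/n+\bar U/m_j\lesssim2^j/N.$$

The expected number of marks is at most $m_j/2$. By Chebyshev's inequality, their number exceeds $m_j$ with probability at most $2/m_j$. In that event, validate nothing and return any element of $\mathcal F$. This adds $O(\bar U/m_j)$ to the risk and ensures that the budget is never exceeded. ∎

### P7. Nested level sets give the upper bound when $2\beta>d$

Let $t_0=1$, $t_1=1/2$, and $t_{j+1}=t_j^{2\alpha}$ for $j\ge1$. These thresholds decrease doubly exponentially because $2\alpha>1$. Let $J\ge1$ be the first positive index with $t_J\le w$. Put $B_j=\{|g|\le t_j\}$, and let $\bar U_j$ and $N_j$ be the corresponding quantities in Lemma A.4.

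We construct $\widehat f^{(J)},\dots,\widehat f^{(0)}$ in this order, using fold $j$ for $\widehat f^{(j)}$. Write $E_j=\mathbb E\,\mathcal E_{B_j}(\widehat f^{(j)})$ for $j\ge1$, and $E_0=\mathbb E\|\widehat f^{(0)}-\bar\tau\|^2$.

Since $t_J\le w$, we have $N_J=G$. Lemma A.4 with the class $\{[f]:f\in\mathcal N(\varepsilon_G)\}$ gives $E_J\lesssim\|\Delta\|^2+2^JG^{-\alpha}$.

For $j<J$, put $v_j=\min\{1,\bar U_j/t_{j+1}^2\}$. Both $P_X(B_j\setminus B_{j+1})$ and $\|g\|_{B_{j+1}}^2$ are at most $2v_j$. Also $v_j\ge w$ and $N_j\ge Gw$, so $\varepsilon_j=(v_jN_j)^{-\alpha/2}\le1$. Apply Lemma A.4 to the class of functions

$$[f]\,\mathbf 1_{B_{j+1}^c}+[\lambda\widehat f^{(j+1)}]\,\mathbf 1_{B_{j+1}},$$

where $f\in\mathcal N(\varepsilon_j)$ and $\lambda$ ranges over a grid of mesh $\varepsilon_j$ in $[K^{-2},K^2]$. The class has log size $O(\varepsilon_j^{-d/\beta})$. Its squared approximation error on $B_j$ is $O(\mathcal E_{B_{j+1}}(\widehat f^{(j+1)})+v_j\varepsilon_j^2)$. By (A5),

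$$E_j\le C_0\{E_{j+1}+\|\Delta\|^2+2^jv_j^{1-\alpha}N_j^{-\alpha}\}$$

for a constant $C_0\ge1$. Using $\bar U_j\ge wt_j$ and $1-2\alpha<0$,

$$G^\alpha v_j^{1-\alpha}N_j^{-\alpha}\le1+\bar U_j^{1-2\alpha}t_j^{2\alpha}t_{j+1}^{2\alpha-2}\le1+w^{1-2\alpha}t_jt_{j+1}^{2\alpha-2}\le1+2w^{1-2\alpha}t_j^{(2\alpha-1)^2}.$$

Iteration yields

$$E_0\lesssim(\|\Delta\|^2+G^{-\alpha})(2C_0)^J+G^{-\alpha}w^{1-2\alpha}\sum_{j\ge0}(2C_0)^jt_j^{(2\alpha-1)^2}.$$

The series converges because $t_j$ decreases doubly exponentially. For the same reason, $(2C_0)^J$ is at most a constant times a fixed power of $\log(2/w)$, and hence is $O(w^{1-2\alpha})$. Averaging over the pilot folds proves the last line of (3).

### P8. Layers of comparable mass give the upper bound when $2\beta\le d$

Let $I=\lceil\log_2G\rceil$ and $L=1+\lfloor\log_2(1/w)\rfloor$. For $0\le i\le I$, put

$$\mathcal A_i=\{2^{-i-1}<|g|\le2^{-i}\},\qquad \widehat V_i=\widehat P(\mathcal A_0\cup\dots\cup\mathcal A_i).$$

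For $0\le j<L$, let $D_j$ be the union of those $\mathcal A_i$ with $2^{-j-1}<\widehat V_i\le2^{-j}$. Let $D_L$ be the union of those with $\widehat V_i\le2^{-L}$. Outside these sets, $|g|\le1/G$. By (A7), $P_X(D_L)\le2w$.

**Shapes.** Fix $j<L$ with $D_j$ nonempty, and let $i_j$ be its smallest level index. Take the reference set $D_j'=\mathcal A_{i_j}\cup D_{j+1}$. The groups with index at least $j+2$ have total empirical mass at most $2^{-j-2}$. Hence $\widehat P(D_j')\ge2^{-j-2}$, while $\widehat P(D_j\cup D_{j+1})\le2^{-j}$. Since $2^{-j}\ge w$, (A7) gives

$$P_X(D_j')\asymp P_X(D_j\cup D_{j+1})\asymp2^{-j}.$$

With $t=2^{-i_j}$, we have $|g|\le t$ on $D_j$ and $|g|>t/2$ on $D_j'$. Lemma A.3 therefore applies with $V\asymp2^{-j}$.

Let $\mathcal F_j$ be a finite admissible class that approximates every $[f]$, $f\in\mathcal H$, within $\varepsilon_j$ on $D_j\cup D_{j+1}$. Compute all the fits $\widehat f^{(j)}$ on working fold 1. Each point lies in at most two of the sets $D_j\cup D_{j+1}$, so

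$$\sum_{j<L}\mathbb E\,\mathcal E_{D_j}(\widehat f^{(j)})\lesssim\|\Delta\|^2+\sum_{j<L}\Big\{2^{-j}\varepsilon_j^2+\frac{2^j\log(2|\mathcal F_j|)}G\Big\}.\tag{A9}$$

Using the projected nets $\mathcal N(\varepsilon_j)$ and (A5), the last sum is $O(G^{-\alpha}\sum_{j<L}2^{-j(1-2\alpha)})$. This is $O(G^{-\alpha})$ if $2\beta<d$, and $O(L/\sqrt G)$ if $2\beta=d$.

**Smaller nets when $2\beta=d$ and $\beta\le1$.** For level $i$, use a grid of side comparable to $2^{-i/\beta}$, fine enough that $g$ varies by at most $2^{-i-2}$ on each cell. The cells meeting $\mathcal A_i$ lie in $\{2^{-i-2}<|g|\le2^{-i+1}\}$. Let $a_i$ be the Lebesgue measure of that set. Then $\sum_ia_i\le3$, and there are $O(a_i2^{id/\beta})$ such cells.

Truncating $f$ at $\pm K2^{-i}$ does not change $[f]$ on $\mathcal A_i$. Rescale a cell to the unit cube and multiply by $2^i$. Because $\beta\le1$, the truncated functions then lie in a fixed Hölder ball. On each cell they therefore have an $\varepsilon$-net of log size $O((2^i\varepsilon)^{-d/\beta})$, with one function sufficing when $2^i\varepsilon\ge K$. Combining the cells and projecting gives a net on $\mathcal A_i$ of log size $O(a_i\varepsilon^{-2})$.

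We can thus arrange $\log|\mathcal F_j|\lesssim a_j'\varepsilon_j^{-2}$, where $\sum_ja_j'\le6$. With $\varepsilon_j^2=2^j/\sqrt{GL}$, the last sum in (A9) is at most a constant times

$$\frac L{\sqrt{GL}}+\sqrt{\frac LG}\sum_ja_j'+\frac{2^L}G\lesssim\sqrt{\frac LG}.$$

**Scales.** Take $t=1$ in Lemma A.4, so that $w\le\bar U\le1$ and $N=G\bar U$. If $\bar U\le\sqrt{L/G}$, return $g$. Its squared distance from $\bar\tau$ is $O(\sqrt{L/G})$.

Otherwise put $\zeta^2=\sqrt{L/G}/\bar U<1$ and $\varepsilon=(Gw^2)^{-\alpha/2}$. Apply Lemma A.4 on fold 0 to the functions that equal

- $[\lambda_j\widehat f^{(j)}]$ on $D_j$ for $j<L$, with each $\lambda_j$ in a grid of mesh $\zeta$ in $[K^{-2},K^2]$;
- $[f]$ on $D_L$, with $f\in\mathcal N(\varepsilon)$;
- $g$ elsewhere.

The resulting squared error is at most a constant times the sum of (A9) and

$$G^{-2}+\Big\{\bar U\zeta^2+\frac{L\log(C/\zeta)}{G\bar U}\Big\}+\Big\{w\varepsilon^2+\frac{\varepsilon^{-d/\beta}}{Gw}\Big\}.$$

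The first braces equal $\sqrt{L/G}\,\{1+\zeta^2\log(C/\zeta)\}\lesssim\sqrt{L/G}$. The second equal $2G^{-\alpha}w^{1-2\alpha}\le2G^{-\alpha}$. Finally, $L\asymp\log(2/w)$, and $\sqrt{L/G}\lesssim G^{-\alpha}$ when $2\beta<d$. Averaging over the pilot folds proves the first two lines of (3), as well as the upper bound stated for the excluded case. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

**Upper bound.** For $m=0$, return zero. Otherwise validate uniformly and use the response $Y_1\{1-(1-T)/q\}/e_1$ of Anonymous (2027). It is bounded, and its regression function on $X_1$ is $(\mu-\mu_0)/e=\tau$. By Lemma A.1, least squares over $\mathcal N(m^{-\alpha/2})$ has risk $O(m^{-\alpha})$.

**Pools of size one.** Use P1 with $L=1$, $v_1=1/2$, and constant $\theta_1$. The product $c\delta_1$ does not depend on $\omega$, so neither does (A2). Only the validation term remains in (A3). Taking $M_1\asymp(1+m)^{1-\alpha}$ and $r_1=\epsilon_1M_1^{-\beta/d}$ gives the lower bound.

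**Unrestricted control regression.** Take uniform $X$ and $e=1/2$. On cells of side $h\asymp(1+m)^{-1/(2\beta+d)}$, let $\tau=\epsilon_1h^\beta\sum_Q\omega_Q\phi_Q$. On the cells of a second grid, let $\zeta(x)$ take independent uniform signs. Set $Y=R/2$ and

$$\mathbb E[R\mid A,X]=\frac{\zeta(X)}2+\tau(X)(2A-1),\qquad s=\frac23+\frac{2^{-k}}3\Big\{\prod_i(1-2\tau_i\zeta_i)-1\Big\},\qquad z=\frac43-s.$$

These laws are legal for small $\epsilon_1$, and $c=1/3$. As the second grid is refined, the probability that two of the $kG$ covariates share one of its cells tends to zero. The mixture over $\zeta$ therefore converges in total variation to the product law in which every member has an independent hidden sign $\zeta_i$. Estimators may be clipped to $[-1,1]$, so it suffices to bound the Bayes risk under this limit.

For a set $F$ of members, write $R_F=\prod_{i\in F}R_i$. Under the limit law,

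$$\mathbb E\Big[R_F\prod_i(1-2\tau_i\zeta_i)\,\Big|\,\mathbf X\Big]=\prod_{i\in F}(-\tau_i)=2^k\,\mathbb E[R_F(1-T)\mid\mathbf X].$$

Hence $\mathbb E[SR_F\mid\mathbf X]=\frac13(2-2^{-k})\,\mathbb E[R_F\mid\mathbf X]$ for every $F$. The signs $R_i$ are independent and uniform given $\mathbf X$, so the law of the records does not depend on $\omega$.

Given $\mathbf X$, the joint probabilities of $(\mathbf R,S,T)$ are polynomials in the $\tau_i$ and are bounded below. A flip of $\omega_Q$ therefore contributes divergence $O(\epsilon_1^2h^{2\beta})$ for each validated pool with a member in $Q$. The average divergence over cells is $O(\epsilon_1^2mh^{2\beta+d})=O(\epsilon_1^2)$. The decoding argument of P1 gives risk at least a constant times $h^{2\beta}\asymp(1+m)^{-\alpha}$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Write $\alpha_\gamma=2\gamma/(2\gamma+d)\ge\alpha$.

**Lower bound.** The regression term in P2 uses a constant channel and remains valid. For the second term, use one rare subgroup with $M_1\asymp(Gw^2)^{1-\alpha_\gamma}$ and $r_1=\epsilon_1M_1^{-\gamma/d}$. Condition (A1) holds because $\gamma\ge\beta$, and (A3) is $O(\epsilon_1^2)$.

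When $L=1$, every member with $r_\omega(X_i)\ne0$ belongs to $\mathcal I$. Thus $c=\frac13\prod_{i=1}^k\{1+r_\omega(X_i)\}^{-1}$. The function $r_\omega$ has $C^\gamma$ norm $O(\epsilon_1)$, so $c$ has norm at most one. Now (A4) gives $R^*\gtrsim w(Gw^2)^{-\alpha_\gamma}$.

**Upper bound.** The function

$$\bar c(x)=\mathbb E\Big[c(x,X_2,\dots,X_k)\prod_{i\ge2}(1-e_i)\Big]$$

takes values in $[1/K,1]$ and lies in a fixed $C^\gamma$ ball. Hence $\bar c\tau$ lies in a fixed $C^\beta$ ball. By (4), the regression function of $Z_1/(1-e_1)$ on $X_1$ is $\bar c\tau+O(\Delta)$. Least squares over a net on working fold 1 gives $\widehat F$ with $\mathbb E\|\widehat F-\bar c\tau\|^2\lesssim G^{-\alpha}$.

Apply Lemma A.4 on fold 0 with $t=1$ and the class $\{[\widehat F/c']\}$. Here $c'$ ranges over an $\varepsilon$-net of the functions in that $C^\gamma$ ball with values in $[1/K,1]$. If $|c'-\bar c|\le\varepsilon$, then

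$$|\widehat F/c'-\bar\tau|\lesssim|\widehat F-\bar c\tau|+\Delta+\varepsilon|g|.$$

Choose $\varepsilon=(G\bar U^2)^{-\alpha_\gamma/2}\le1$. Apart from terms with expectation $O(G^{-\alpha})$, the error is at most a constant times

$$\bar U\varepsilon^2+\frac{\varepsilon^{-d/\gamma}}{G\bar U}=2\bar U(G\bar U^2)^{-\alpha_\gamma}.$$

This expression is monotone in $\bar U\in[w,1]$. It is therefore at most $2G^{-\alpha_\gamma}+2w(Gw^2)^{-\alpha_\gamma}$, and $G^{-\alpha_\gamma}\le G^{-\alpha}$. ∎
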